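\documentclass{article}
\usepackage[english]{babel}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[left=2cm,right=2cm,top=2cm,bottom=2cm]{geometry}

\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem*{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Cyl}{\mathcal{C}}
\newcommand{\Orb}{\mathcal{O}}
\newcommand{\Ret}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ph}{\varphi}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\ent}{ent}
\DeclareMathOperator{\card}{card}
\DeclareMathOperator{\spann}{span}

\title{Bang-bang flows of infinite entropy\\ in $\ell_\infty$ sub-Finsler problems of steps 4 and 5}
\author{Claude}
\date{Autonomous unpublished manuscript}

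\begin{document}

\maketitle

\begin{abstract}
We consider the left-invariant $\ell_\infty$ sub-Finsler problem on the free nilpotent group of rank 2 and step $s$. On the Cartan group, $s=3$, its bang-bang flow was integrated by Ardentov, Le Donne and Sachkov. We show that for $s\ge4$ a bounded part of one energy level of one coadjoint orbit contains compact invariant sets with transversal switchings and arbitrarily large topological entropy. It also contains a bang-bang extremal whose number of switchings grows doubly exponentially with time. For $s=4$ there is no semi-algebraic integral independent almost everywhere of the Hamiltonian and the Casimir functions. For $s\ge5$ the extremals can be chosen optimal for all time, whereas for $s\le4$ compact invariant sets of such optimal extremals with transversal switchings have zero entropy.
\end{abstract}

\section{Introduction}

Sub-Finsler geometry inherits polyhedral norms from group theory. A word metric on a nilpotent group, seen from far away, becomes a metric on a Carnot group whose admissible velocities form a polytope \cite{pansu,BL}. The shortest curves of such a metric solve a time-optimal problem, and the maximum principle leads to a Hamiltonian system with discontinuous right-hand side. In several low-dimensional cases this system has been integrated explicitly \cite{BBLS,ALoS}.

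Ardentov, Le Donne and Sachkov \cite{ALS1} treated the $\ell_\infty$ norm on the Cartan group, the free nilpotent group of rank 2 and step 3. They constructed the bang-bang flow and reduced it, by means of Casimir functions, to an oscillator with one degree of freedom. Off the critical levels of its energy, all bang-bang controls are periodic. The bounds on the number of switchings in \cite{ALS2} rest on this description.

\bigskip

We ask how far the description extends when the step $s$ grows, the rank and the norm being the same. We work on the dual of the Lie algebra, on the level $H=1$ of the Hamiltonian. Only \emph{regular} extremals are counted, that is, those whose switchings are all transversal. By the entropy of a set we mean the supremum of the topological entropies of its compact invariant subsets formed by regular extremals. Thus branching, chattering and the freedom of singular controls contribute nothing. We prove the following.
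\begin{itemize}
\item The entropy is zero for $s\le3$. For $s\ge4$ it is infinite on a bounded part of a single coadjoint orbit (Theorems \ref{th:zero} and \ref{th:four}).
\item That bounded set contains infinitely many periodic regular extremals of period less than $9$. It also contains a regular extremal with at least $\exp(e^{T/10})$ switchings on $[0,T]$ for all large $T$.
\item For $s=4$ the entropy is positive on all nearby orbits. There is no additional integral, independent almost everywhere, that is semi-algebraic or, more generally, locally o-minimal (Theorem \ref{th:int}).
\item On extremals that are optimal for all time, the entropy is zero for $s\le4$. For $s\ge5$ it is infinite, again on a bounded part of one orbit (Theorems \ref{th:zero} and \ref{th:five}).
\end{itemize}

The mechanism can be read off the phase portraits in \cite[Sec.~6]{ALS1}. In the notation recalled below, for $u_2\equiv1$ and $|h_5|<h_4$ the origin of the plane $(h_1,h_3)$ is a centre. It represents a singular arc, and the period of the oscillations around it tends to zero with their amplitude. On the Cartan group the ratio $h_5/h_4$ is constant, and no bang-bang extremal reaches the centre. In higher step this ratio can run through $[-1,1]$, so an extremal can enter the singular arc at one end and leave it at the other. We find closed extremals that do so. A nearby extremal makes a large number $2n_k+1$ of switchings at its $k$-th passage along the singular arc. The sequences that occur are, up to the value of the constant, exactly those with $n_{k\pm1}\le\mathrm{const}\cdot n_k^{3/2}$ (Theorem \ref{th:itin}).

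The paper is organized as follows. Sec.~\ref{sec:problem} states the problem and defines the entropy, and Sec.~\ref{sec:zero} treats the cases where it vanishes. In Sec.~\ref{sec:passage} we estimate the oscillations along a singular arc, up to its ends. In Sec.~\ref{sec:cycle} we construct extremals with prescribed numbers of switchings. Secs.~\ref{sec:four} and \ref{sec:five} contain the examples of steps 4 and 5, and Sec.~\ref{sec:concl} lists open questions.

\bigskip

The closest earlier results concern Euclidean norms. Montgomery, Shapiro and Stolin \cite{MSS} gave a Carnot group whose geodesic flow is not algebraically integrable, and Butler \cite{butler} proved that its topological entropy on compact quotients is positive. For the free group of rank 2 and step 4, chaos was observed numerically by Sachkov \cite{sachkov}, and Liouville non-integrability was proved by Lokutsievskiy and Sachkov \cite{LS}. These flows are smooth, so their entropy on compact sets is finite.

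For polyhedral norms, Lokutsievskiy and Zelikin \cite{LZ} constructed shortest paths with chattering. Chaotic chattering in discontinuous Hamiltonian systems was discovered by Zelikin, Lokutsievskiy and Hildebrand \cite{ZLH}. Our extremals, in contrast, switch finitely many times on each bounded interval. Two ideas used below have analogues elsewhere. The cube-root law for the amplitude of fast oscillations is known for relay systems \cite{JBA}; we need it uniformly up to the ends of the singular arc. The production of countably many symbols by a loop with unbounded winding goes back to Shilnikov \cite{shilnikov}, and a version for Filippov systems with sliding is given in \cite{NPV}.

\section{Problem statement. Bang-bang flow}\label{sec:problem}

Let $L_s$, $s\ge2$, be the free nilpotent Lie algebra of step $s$ with generators $X_1,X_2$, and let $M_s$ be the corresponding connected simply connected Lie group. The layers of degrees 2, 3 and 4 are spanned by
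\begin{gather*}
X_3=[X_1,X_2],\qquad X_4=[X_1,X_3],\qquad X_5=[X_2,X_3],\\
X_6=[X_1,X_4],\qquad X_7=[X_1,X_5]=[X_2,X_4],\qquad X_8=[X_2,X_5].
\end{gather*}
The $\ell_\infty$ sub-Finsler problem on $M_s$ is
\begin{equation}\label{sys}
\dot q=u_1X_1+u_2X_2,\qquad \max(|u_1|,|u_2|)\le1,\qquad q(0)=\Id,\quad q(T)=q_1,\qquad T\to\min .
\end{equation}
A trajectory with $u_2\equiv1$ is optimal on every interval, since the integral of $u_2$ is determined by the endpoints \cite[Lemma 2]{ALS1}.

For $h\in L_s^*$ put $h_i=\langle h,X_i\rangle$. After left trivialization, the Pontryagin maximum principle \cite{AS} gives
\begin{equation}\label{vert}
\frac{d}{dt}\langle h,Y\rangle=\langle h,[u_1X_1+u_2X_2,Y]\rangle\quad(Y\in L_s),\qquad
u_1h_1+u_2h_2=H(h):=|h_1|+|h_2|.
\end{equation}
In particular,
$$
\dot h_1=-u_2h_3,\qquad \dot h_2=u_1h_3,\qquad \dot h_3=u_1h_4+u_2h_5,
$$
and $u_i=\sgn h_i$ when $h_i\ne0$. We call the solutions $h(t)$ of \eqref{vert} \emph{extremals}; the trajectory $q(t)$ is recovered from \eqref{sys}. The function $H$ is constant along extremals, and positive multiples of extremals are extremals. So we consider only the level $\Cyl=\{H=1\}$.

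Each extremal stays in a coadjoint orbit. These orbits are closed connected symplectic submanifolds of $L_s^*$, see \cite{CG}. The dimension of the orbit through $h$ is the rank of the form $\omega_h(X,Y)=\langle h,[X,Y]\rangle$. The dual of a quotient of $L_s$ is an invariant subspace of $L_s^*$, so an example in one step is also an example in all higher steps.

\begin{definition}
An extremal $h:\R\to\Cyl$ is \emph{regular} if $h_3\ne0$ whenever $h_1h_2=0$. A \emph{regular set} is a compact union of regular extremals.
\end{definition}

If $h_1=0$ on $\Cyl$, then $h_2=\pm1$ and $\dot h_1=\mp h_3$, whatever $u_1$ is; the case $h_2=0$ is similar. So a regular extremal crosses the switching surfaces transversally, and it is bang-bang on every bounded interval. It is the only extremal through any of its points, and on bounded time intervals it depends continuously on this point. Hence \eqref{vert} defines a continuous flow on each regular set.

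\begin{definition}
The \emph{entropy} $\ent(Z)$ of the bang-bang flow on $Z\subset L_s^*$ is the supremum of the topological entropies of this flow on the regular sets contained in $Z$.
\end{definition}

\begin{remark}
Dilations rescale time, so positive entropy anywhere implies $\ent(\Cyl)=\infty$ for a trivial reason. This is why our lower bounds concern bounded parts of a single orbit.
\end{remark}

\section{Cases of zero entropy}\label{sec:zero}

\begin{lemma}\label{lem:per}
An extremal that lies in a regular set $K$ and in an orbit $\Orb$ of dimension at most $2$ is periodic or constant.
\end{lemma}
\begin{proof}
Between switchings the extremal is polynomial in $t$. If it has no switchings on a half-line, it is constant there because it is bounded, and then it is constant on $\R$ by uniqueness. Otherwise it meets the compact set $K\cap\Orb\cap\{h_1h_2=0\}$ infinitely many times. On this set $(h_1,h_2)$ takes at most four values, and $h_1,h_2$ are local coordinates on $\Orb$ because $\{h_1,h_2\}=h_3\ne0$. So the set is finite, and the extremal passes twice through the same point.
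\end{proof}

Denote by $\Cyl_{\min}$ the union of the regular extremals whose trajectories are optimal on every interval.

\begin{theorem}\label{th:zero}
If $s\le3$, then $\ent(\Cyl)=0$. If $s\le4$, then $\ent(\Cyl_{\min})=0$.
\end{theorem}
\begin{proof}
By the variational principle \cite{walters}, a flow on a compact set with only periodic and constant orbits has zero entropy. So it suffices to check that Lemma \ref{lem:per} applies. For $s\le3$ the centre of $L_s$ has codimension at most 3, and the even number $\operatorname{rank}\omega_h$ is at most 2.

Let $s=4$ and let $h(t)$ be a bounded extremal in an orbit of dimension greater than 2. We show that its trajectory is not optimal on long intervals. The ideal $L'=[L_4,L_4]$ is abelian. At $t=0$ the matrix
$$
\begin{pmatrix}h_4&h_6&h_7\\ h_5&h_7&h_8\end{pmatrix}=\big(\omega_h(X_i,X_j)\big)_{i=1,2;\ j=3,4,5}
$$
has rank 2. Indeed, otherwise $\omega_h$ vanishes on a hyperplane $\R X+L'$ with $0\ne X\in\spann(X_1,X_2)$, and so has rank at most 2. Put $\mathbf x(t)=(x,y)(t)=\int_0^tu$, and let $Q$ be the symmetric matrix formed by the last two columns. Integration of \eqref{vert} gives
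$$
(h_4,h_5)(t)=(h_4,h_5)(0)+Q\mathbf x,\qquad
h_3(t)=h_3(0)+h_4(0)x+h_5(0)y+\tfrac12\langle Q\mathbf x,\mathbf x\rangle .
$$
Thus $Q\mathbf x$ is bounded. Since $Q$ is symmetric, $\langle Q\mathbf x,\mathbf x\rangle$ is bounded, and hence so is $h_4(0)x+h_5(0)y$. By the rank condition $\mathbf x$ is bounded.

Write $q(t)=g(t)\exp(x(t)X_1+y(t)X_2)$ with $g(t)\in\exp L'$. The elements $g(k)^{-1}g(k+1)$ are bounded and commute, so $\log g(k)=O(k)$. As $L'$ consists of layers of degree at least 2, dilations show that the distance from $\Id$ to $q(k)$ is $O(\sqrt k)$. This is less than $k$ for large $k$.
\end{proof}

\section{Passage along a singular arc}\label{sec:passage}

Near the singular arcs of our examples, system \eqref{vert} reduces to a scalar equation
\begin{equation}\label{relay}
\ph''=f_\pm(\sigma,\ph,\ph')\quad\text{for }\pm\ph>0,\qquad {}'=d/d\sigma .
\end{equation}
The functions $f_\pm$ are smooth near the segment $[\alpha,\beta]\times\{(0,0)\}$, and $a_\pm(\sigma)=f_\pm(\sigma,0,0)$ satisfy
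\begin{equation}\label{S}
\begin{aligned}
&a_-(\alpha)=0,&&a_-'(\alpha)>0,&&a_->0\ \text{ on }(\alpha,\beta],\\
&a_+(\beta)=0,&&a_+'(\beta)>0,&&a_+<0\ \text{ on }[\alpha,\beta).
\end{aligned}
\end{equation}
We consider $C^1$ solutions with simple zeros. Fix $\gamma\in(\alpha,\beta)$. The substitution $(\sigma,\ph)\mapsto(-\sigma,-\ph)$ preserves \eqref{S} and exchanges the two ends, so it suffices to follow a solution up to $\gamma$.

In this section we take $\alpha=0$ and write $a_-(\sigma)=6\sigma b(\sigma)$, where $b$ is smooth and positive. The notation $A\asymp B$ means that $A/B$ lies between two positive constants. If $f_\pm$ depend smoothly on a parameter, then \eqref{S} persists for nearby values, with $\alpha$ and $\beta$ varying smoothly. All estimates below are locally uniform in such a parameter.

\subsection{Oscillations}

\begin{lemma}\label{lem:one}
For each $K>0$ there is $\delta_K>0$ with the following property. Let $0<\sigma_0\le\gamma$, $\ph(\sigma_0)=0$ and
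$$
0<v_0=\ph'(\sigma_0)\le\min(K\sigma_0^2,\ \delta_K\sigma_0).
$$
Then $\ph$ makes one positive and one negative arc, and returns to zero at a point $\sigma_1<\beta$ with velocity $v_1>0$. On these arcs $|\ph|+|\ph'|=O(v_0)$, and
\begin{equation}\label{step}
\sigma_1-\sigma_0\asymp\frac{v_0}{\sigma_0},\qquad
\frac{v_1}{v_0}=\frac{\sigma_0+2\sigma_1}{2\sigma_0+\sigma_1}\,\big(1+O(\sigma_1-\sigma_0)\big).
\end{equation}
The constants depend on $K$.
\end{lemma}
\begin{proof}
If $\ph$ vanishes at $l<m$, then
\begin{equation}\label{ends}
\ph'(l)=-\frac1{m-l}\int_l^m(m-\sigma)\ph''\,d\sigma,\qquad
\ph'(m)=\frac1{m-l}\int_l^m(\sigma-l)\ph''\,d\sigma .
\end{equation}
Put $d=v_0/\sigma_0\le\min(K\sigma_0,\delta_K)$, and note that $v_0=O(d)$. Since $a_+<0$ on $[0,\gamma]$, the positive arc has length $\asymp v_0$. On it $|\ph|+|\ph'|=O(v_0)$ and $\ph''=a_+(\sigma_0)+O(v_0)$. By \eqref{ends}, it ends at $\tilde\sigma=\sigma_0(1+O(d))$ with velocity $-\tilde v$, where $\tilde v=v_0(1+O(v_0))$.

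On the negative arc we have $\ph''\asymp\sigma$ as long as $\sigma<\beta$ and $|\ph|+|\ph'|\le\delta'\sigma_0$, where $\delta'$ is a small fixed number. While these two conditions hold, the elapsed length is $O(d)$. Consequently $\sigma\asymp\sigma_0$ and $|\ph|+|\ph'|=O(v_0)=O(\delta_K\sigma_0)$. For small $\delta_K$ the two conditions therefore persist until the arc ends. Its length is $\asymp d$, and on it
$$
\ph''=6\sigma b(\sigma)+O(v_0)=6\,b(\sigma_0)\,\sigma\,(1+O(d)).
$$
Now \eqref{ends} gives $v_1/\tilde v=(1+O(d))(\tilde\sigma+2\sigma_1)/(2\tilde\sigma+\sigma_1)$, and \eqref{step} follows.
\end{proof}

We measure the size of a solution at $\gamma$ by
$$
R=\big(|\ph(\gamma)|+\ph'(\gamma)^2\big)^{1/2}.
$$

\begin{lemma}\label{lem:many}
Fix $K>1$. Let $\ph(\sigma_0)=0$ and $\ph'(\sigma_0)=v_0$, where $\sigma_0/\eps$ and $v_0/\eps^2$ lie in $[1/K,K]$. If $\eps>0$ is small, then the solution extends beyond $\gamma$ with simple zeros. The number $N$ of its zeros in $[\sigma_0,\gamma]$ and its size satisfy
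\begin{equation}\label{half}
N\asymp\eps^{-5/3},\qquad R\asymp\eps^{5/3},\qquad \max(|\ph|+|\ph'|)=O(\eps^{5/3}),
\end{equation}
where the maximum is over $[\sigma_0,\gamma]$.
\end{lemma}
\begin{proof}
Apply Lemma \ref{lem:one} repeatedly with the constant $2K^3$, and denote the successive data by $\sigma_k,v_k$. Put $J_k=v_k\sigma_k^{-1/3}$ and $w_k=\sigma_{k+1}/\sigma_k$. By \eqref{step},
\begin{equation}\label{J}
\ln J_{k+1}-\ln J_k=-D(w_k)+O(\sigma_{k+1}-\sigma_k),\qquad D(w)=\frac13\ln w-\ln\frac{1+2w}{2+w}.
\end{equation}
Since $D(1)=0$ and
$$
D'(w)=\frac{2(w-1)^2}{3w(1+2w)(2+w)},
$$
we have $0\le D(w)\le(w-1)^2$ for $w\ge1$. Suppose that $k$ steps have been made. Then $J_k\le J_0e^{C\sigma_k}$ for a constant $C$, whence
\begin{equation}\label{boot}
\frac{v_k}{\sigma_k^2}\le K^3\Big(\frac{\sigma_0}{\sigma_k}\Big)^{5/3}e^{C\sigma_k},\qquad
\frac{v_k}{\sigma_k}\le K^2\eps\,e^{C\beta}.
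\end{equation}
For small $\eps$ the first bound is at most $2K^3$, because either $e^{C\sigma_k}\le2$ or $\sigma_0/\sigma_k=O(\eps)$. The second bound tends to zero with $\eps$. So Lemma \ref{lem:one} applies again if $\sigma_k\le\gamma$.

By \eqref{step} and \eqref{boot}, $w_k-1=O(\sigma_0/\sigma_k)$. In particular $w_k$ is bounded, and
$$
D(w_k)=O\Big(\frac{\sigma_0}{\sigma_k}\Big(1-\frac1{w_k}\Big)\Big)
=O\Big(\frac{\sigma_0}{\sigma_k}-\frac{\sigma_0}{\sigma_{k+1}}\Big).
$$
The sum of these terms is bounded. So \eqref{J} gives $J_k\asymp J_0\asymp\eps^{5/3}$, and then
$$
v_k\asymp\eps^{5/3}\sigma_k^{1/3},\qquad
\sigma_{k+1}^{5/3}-\sigma_k^{5/3}\asymp\sigma_k^{2/3}\,\frac{v_k}{\sigma_k}\asymp\eps^{5/3}.
$$
Hence $\gamma$ is passed after $\asymp\eps^{-5/3}$ steps, and the first and third estimates in \eqref{half} hold.

On the arc that contains $\gamma$ we have $|\ph''|\asymp1$, with sign opposite to that of $\ph$. On each of its two monotone parts, $v^2-\ph'^2\asymp|\ph|$, where $v\asymp\eps^{5/3}$ is the speed at the adjacent zero. Thus $R\asymp\eps^{5/3}$.
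\end{proof}

\subsection{Entry and exit}

For small $p=(p_0,p_1)$, let $\ph_p$ be the solution of the smooth equation $\ph''=f_-$ with $\ph_p(\alpha)=p_0$, $\ph_p'(\alpha)=p_1$. We consider it on a small fixed interval $[\alpha-\delta,\alpha+\delta]$. A solution of \eqref{relay} has \emph{entry data} $p$ if it starts at $\alpha-\delta$ as $\ph_p$. Put
$$
\rho(p)=\max(|p_0|^{1/3},|p_1|^{1/2}),\qquad S=\{p\mid p_0<0,\ |p_1|\le\kappa|p_0|^{2/3}\}.
$$

\begin{prop}\label{prop:entry}
There are $\delta,\kappa\in(0,1)$ such that the following holds for all sufficiently small $p\ne0$.
\begin{itemize}
\item[$(a)$] The function $\ph_p$ is negative at $\alpha-\delta$ and has a zero. If its first zero is simple, then the solution with entry data $p$ extends beyond $\gamma$ with simple zeros. It satisfies \eqref{half} with $\eps=\rho(p)$, where $N$ counts all its zeros up to $\gamma$ and the maximum is over $[\alpha,\gamma]$.
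\item[$(b)$] If $p\in S$, then $\ph_p<0$ on $[\alpha-\delta,\alpha]$, and the first zero of $\ph_p$ is simple.
\end{itemize}
\end{prop}
\begin{proof}
Let $b_0=b(0)$. Smooth dependence on the initial data gives
\begin{equation}\label{exp}
\ph_p(\sigma)=b_0\sigma^3(1+O(\sigma))+p_1\sigma(1+O(\sigma))+p_0(1+O(\sigma)).
\end{equation}
Choose $\delta$ so that the three factors in brackets lie in $[1/2,2]$. Then $\ph_p$ has the sign of $\sigma$ when $|\sigma|$ exceeds a large multiple of $\eps$. So its first zero exists and is $O(\eps)$.

The rescaling $\Phi(\xi)=\eps^{-3}\ph(\eps\xi)$ turns $\ph''=f_-$ into $\Phi''=6b_0\xi+O(\eps)$ on bounded sets. Take any sequence $p\to0$. Along a subsequence (on which the parameter, if present, converges), the rescaled functions $\ph_p$ converge locally in $C^2$ to
$$
\Phi(\xi)=b_0\xi^3+c_1\xi+c_0,\qquad (c_0,c_1)\ne0,
$$
and their first zeros converge to a point $\xi_0$. We have $\Phi(\xi_0)=0$ and $\Phi\le0$ on $(-\infty,\xi_0]$, so $\nu=\Phi'(\xi_0)\ge0$. If $\nu=0$, then $\Phi''(\xi_0)\le0$, that is, $\xi_0\le0$; and $\xi_0=0$ would force $c_0=c_1=0$. Therefore
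\begin{equation}\label{alt}
\nu>0\quad\text{or}\quad\xi_0<0 .
\end{equation}

$(a)$ The positive arc that follows the first zero has length $O(\eps^2)$. By \eqref{ends}, it reverses the velocity up to a factor $1+o(1)$. So the smooth solution that forms the next negative arc converges, after rescaling, locally in $C^2$ to
$$
\Psi=-\nu\zeta+3b_0\xi_0\zeta^2+b_0\zeta^3,\qquad\zeta=\xi-\xi_0 .
$$
By \eqref{alt}, $\Psi'<0$ or $\Psi''<0$ at $\zeta=0$, so the rescaled arc decreases on an interval of fixed length. Also by \eqref{alt}, $\Psi$ has exactly one positive zero $\zeta_1$, and it is simple. Since $\zeta_1\ge-3\xi_0$ and $\zeta_1>0$, we have $\xi_0+\zeta_1>0$. Thus, if $\sigma_0$ is the third zero of the solution, then $\sigma_0/\eps$ and $\ph'(\sigma_0)/\eps^2$ have finite positive limits.

The sequence was arbitrary, so these two ratios lie in a fixed interval $[1/K,K]$ for all small $p$. Likewise $|\ph|+|\ph'|=O(\eps^2)$ on $[0,\sigma_0]$. Now apply Lemma \ref{lem:many}.

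$(b)$ For $p\in S$ we have $p_0=-\eps^3$. On $[-\delta,0]$, formula \eqref{exp} gives
$$
\ph_p\le-\tfrac12(b_0|\sigma|^3+\eps^3)+2\kappa\eps^2|\sigma|,
$$
which is negative if $4\kappa<\min(b_0,1)$. So $\xi_0\ge0$ in every limit as above, and $\nu>0$ by \eqref{alt}. Hence the first zero is simple for small $p$.
\end{proof}

Symmetrically, the \emph{exit data} $\bar p=(\bar p_0,\bar p_1)$ are the value and the derivative at $\beta$ of the solution of $\ph''=f_+$ with which $\ph$ ends at $\beta+\delta$. Proposition \ref{prop:entry} holds for them in reversed time, with $S$ replaced by
$$
\bar S=\{\bar p\mid\bar p_0>0,\ |\bar p_1|\le\kappa\bar p_0^{\,2/3}\}.
$$

\section{Bang-bang extremals near a mixed cycle}\label{sec:cycle}

\subsection{Mixed cycles}

Let $\Orb_\mu$ be a smooth family of four-dimensional coadjoint orbits, where the parameter $\mu$ is close to $0$; the family may be constant. Let $\iota$ be either the identity or the involution of $L_s^*$ that multiplies the $j$-th layer by $(-1)^j$. It maps extremals to extremals, and we assume that it preserves each $\Orb_\mu$.

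\begin{definition}
An extremal $h_*:\R\to\Orb_0\cap\Cyl$ with $h_*(t+\tau)=\iota h_*(t)$ is a \emph{mixed cycle} if the following holds.
\begin{itemize}
\item[(C1)] The interval $(0,\tau)$ consists of an open arc with $h_1>0$, $h_2>0$, then a closed singular arc with $h_1=h_3=0$, $h_2=1$, and then an open arc with $h_1<0$, $h_2>0$. At $t=0$ we have $h_1h_2=0$ and $h_3\ne0$.
\item[(C2)] Near the singular arc there is a smooth function $\sigma$ whose derivative $\dot\sigma$ for $u_2=1$ is positive and independent of $u_1$. The functions
$$
\sigma,\qquad\ph=-h_1,\qquad\ph'=h_3/\dot\sigma
$$
are coordinates there on each hypersurface $\Orb_\mu\cap\{h_2\mp h_1=1\}$. In these coordinates the motion with $u=(\mp1,1)$ is given by $\ph''=f_\pm$. For $\mu=0$ conditions \eqref{S} hold, and the singular arc is $[\alpha,\beta]\times\{(0,0)\}$.
\end{itemize}
\end{definition}

Take the point with coordinates $(\beta,\bar p_0,\bar p_1)$ on $\Orb_\mu\cap\{h_2-h_1=1\}$, where $\bar p$ is small. Move it with the control $(-1,1)$ to the switching surface near $h_*(\tau)$, and apply $\iota$. Then move it with the control $(1,1)$ until $\sigma=\alpha$, near the beginning of the singular arc. Let $(\alpha,p_0,p_1)$ be the coordinates of the resulting point. All sections involved are transversal, so $p=G_\mu(\bar p)$ is a local diffeomorphism, smooth in $\mu$, and $G_0(0)=0$. It sends the exit data of one passage to the entry data of the next. We call the cycle \emph{nondegenerate} if
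\begin{equation}\label{nondeg}
\frac{\partial p_0}{\partial\bar p_1}\ne0\qquad\text{at }\bar p=0,\ \mu=0 .
\end{equation}

Fix an $\iota$-invariant norm on $L_s^*$. A regular extremal $h$ \emph{$\eta$-follows} the cycle if it has switching times $T_k$, $k\in\Z$, such that
$$
|T_{k+1}-T_k-\tau|<\eta,\qquad |h(T_k+t)-h_*(k\tau+t)|<\eta\quad\text{for }0\le t\le T_{k+1}-T_k .
$$
For small $\eta$ all other switchings occur near the singular arcs, where $h_3$ is small. Their number in $(T_k,T_{k+1})$ is odd, say $2n_k+1$. We call $(n_k)_{k\in\Z}$ the \emph{itinerary} of $h$.

\subsection{Characterization of itineraries}

\begin{theorem}\label{th:itin}
Let $h_*$ be a nondegenerate mixed cycle. For every sufficiently small $\eta>0$ there are constants $0<c<1<C$ with the following properties.
\begin{itemize}
\item[$(a)$] Let positive integers $n_k$ and a parameter $\mu$ satisfy
\begin{equation}\label{adm}
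n_{k\pm1}\le c\,n_k^{3/2},\qquad|\mu|\le c\,n_k^{-6/5}\qquad\text{for all }k\in\Z .
\end{equation}
Then some regular extremal in $\Orb_\mu$ $\eta$-follows the cycle with itinerary $(n_k)$. If the sequence has period $m$, the extremal can be chosen periodic, with period $T_{2m}-T_0$.
\item[$(b)$] Fix $\mu$, and let $A$ be a finite set such that all sequences in $A^{\Z}$ satisfy \eqref{adm}. Then there is a regular set in $\Orb_\mu$ whose extremals $\eta$-follow the cycle and whose itineraries are exactly the sequences in $A^{\Z}$.
\item[$(c)$] Conversely, the itinerary of any regular extremal in $\Orb_0$ that $\eta$-follows the cycle satisfies $n_{k\pm1}\le C\,n_k^{3/2}$ for all $k$.
\end{itemize}
\end{theorem}
\begin{proof}
$(a)$ We shoot from both ends of each passage and match the two solutions at $\gamma$. Along a solution of \eqref{relay} with simple zeros, define a continuous angle $\theta$ by
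$$
\big(\sgn\ph\,\sqrt{|\ph|},\ \ph'\big)=(|\ph|+\ph'^2)^{1/2}\,(\sin\theta,\cos\theta).
$$
The zeros of $\ph$ are the points where $\theta\in\pi\Z$, and $\theta$ crosses these values upwards.

For small entry data $p\in S$, normalize $\theta(\alpha)\in(-\pi,0)$, and let $R(p)$, $\Theta(p)$ be the size and the angle at $\gamma$. For small exit data $\bar p\in\bar S$, normalize $\theta(\beta)\in(0,\pi)$, and define $\bar R(\bar p)$, $\bar\Theta(\bar p)$ in the same way. These four functions are continuous, since all zeros are simple. By Proposition \ref{prop:entry},
\begin{equation}\label{RT}
R\asymp|p_0|^{5/9},\qquad R\,\Theta\asymp1,\qquad\bar R\asymp\bar p_0^{\,5/9},\qquad-\bar R\,\bar\Theta\asymp1 .
\end{equation}
The two solutions join into one solution with exactly $2n+1$ zeros if
\begin{equation}\label{match}
R=\bar R,\qquad\Theta-\bar\Theta=2\pi n .
\end{equation}

By \eqref{nondeg} and the implicit function theorem, the relation $p=G_\mu(\bar p)$ determines $\bar p_1$ and $p_1$ as smooth functions of $(\bar p_0,p_0,\mu)$, and
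\begin{equation}\label{cross}
|\bar p_1|+|p_1|=O(|\bar p_0|+|p_0|+|\mu|).
\end{equation}
For a constant $B>1$ to be chosen, consider the compact convex set
$$
\Omega=\prod_{k\in\Z}\Big[\frac1{Bn_k},\frac B{n_k}\Big]^2
$$
with the product topology. Given $(r_k,\bar r_k)_{k\in\Z}\in\Omega$, put $p_0^k=-r_k^{9/5}$ and $\bar p_0^{\,k}=\bar r_k^{\,9/5}$. Determine $\bar p_1^{\,k}$ and $p_1^{k+1}$ from $p^{k+1}=G_\mu(\bar p^{\,k})$.

Condition \eqref{adm}, applied to the least term of the sequence, gives $n_k\ge c^{-2}$ for all $k$. Hence $n_j^{-9/5}\le c^{6/5}n_k^{-6/5}$ for $j=k-1,k,k+1$. By \eqref{cross},
$$
|p_1^k|+|\bar p_1^{\,k}|=O\big(B^{9/5}c\,n_k^{-6/5}\big),\qquad\text{while}\qquad
|p_0^k|^{2/3},\ |\bar p_0^{\,k}|^{2/3}\ge(Bn_k)^{-6/5}.
$$
So, if $c$ is small in terms of $B$, all these data are small, $p^k\in S$ and $\bar p^{\,k}\in\bar S$. Let $R_k,\Theta_k,\bar R_k,\bar\Theta_k$ be the corresponding values, and define a map by
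\begin{equation}\label{map}
(r_k,\bar r_k)\longmapsto\frac{R_k\Theta_k-\bar R_k\bar\Theta_k}{2\pi n_k}\,\Big(\frac{r_k}{R_k},\frac{\bar r_k}{\bar R_k}\Big).
\end{equation}
By \eqref{RT}, both components are $\asymp1/n_k$, with constants independent of $B$ and $c$. We choose $B$ from these constants, and then choose $c$. Then \eqref{map} maps $\Omega$ into itself. Each component depends continuously on finitely many coordinates, so the Schauder--Tychonoff theorem gives a fixed point. At a fixed point the first factor in \eqref{map} equals both $R_k$ and $\bar R_k$. This is \eqref{match} with $n=n_k$.

Join the passages by the arcs with constant controls that define $G_\mu$, applying $\iota^k$ to the $k$-th piece. On these arcs $h_1$ and $h_2$ have the signs required by \eqref{vert}. On the parts $\beta\le\sigma\le\beta+\delta$ and $\alpha-\delta\le\sigma\le\alpha$ adjacent to the singular arc, this is Proposition \ref{prop:entry}$(b)$. On the remaining parts it follows from (C1) by continuity. We have thus obtained a regular extremal with $2n_k+1$ switchings in the $k$-th passage.

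As $c\to0$, the parameter $\mu$, the data $p^k,\bar p^{\,k}$ and, by \eqref{half}, the functions $\ph,\ph'$ on $[\alpha,\beta]$ tend to zero uniformly in $k$. Since $\dot\sigma$ is a positive continuous function of the state, the extremal $\eta$-follows the cycle for small $c$. For an $m$-periodic sequence, apply the same argument to the set of $m$-periodic points of $\Omega$, and use $\iota^2=\Id$.

$(b)$ The pairs formed by a sequence in $A^{\Z}$ and a fixed point of \eqref{map} make up a compact shift-invariant set. Take the union of the corresponding extremals and of their images under $\iota$. By shift invariance, it is already covered by the pieces with $T_0\le t\le T_0+\tau+\eta$. These pieces depend continuously on the pair, so the union is compact.

$(c)$ For small $\eta$ the extremal has small entry and exit data $p^k,\bar p^{\,k}$, related by $p^{k+1}=G_0(\bar p^{\,k})$. They are nonzero by regularity. Proposition \ref{prop:entry}$(a)$ applies from both ends and describes the same solution at $\gamma$. Hence
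$$
\rho(p^k)\asymp\rho(\bar p^{\,k})\asymp n_k^{-3/5}.
$$
In the maximum norm, $\rho(p)^3\le|p|\le\rho(p)^2$ for small $p$, and $|p^{k+1}|\asymp|\bar p^{\,k}|$. Therefore $n_k^{-9/5}=O(n_{k\pm1}^{-6/5})$, which is the claim.
\end{proof}

\subsection{Entropy and number of switchings}

\begin{corollary}\label{cor}
Let $h_*$ be a nondegenerate mixed cycle, let $Z$ be a neighbourhood of the closed curve $h_*(\R)$, and let $\tau'>\tau$.
\begin{itemize}
\item[$(a)$] We have $\ent(Z\cap\Orb_0)=\infty$, and $\ent(Z\cap\Orb_\mu)\ge\frac5{6\tau'}\ln\frac1{|\mu|}$ for small $\mu\ne0$.
\item[$(b)$] The set $Z\cap\Orb_0$ contains infinitely many periodic regular extremals of period less than $2\tau'$.
\item[$(c)$] It contains a regular extremal with at least $\exp\big((3/2)^{T/\tau'}\big)$ switchings on $[0,T]$ for all large $T$.
\end{itemize}
\end{corollary}
\begin{proof}
Take a small $\eta<\tau'-\tau$ such that the $\eta$-neighbourhood of the cycle lies in $Z$.

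$(a)$ Theorem \ref{th:itin}$(b)$ applies to $A=\{N+1,\dots,2N\}$ if $N$ is large and $|\mu|\le c(2N)^{-6/5}$. Let $\Sigma$ be the set of the points $h(T_k)$ in the resulting regular set. These are the switching points at which $|h_3|$ is at least half of its value at $h_*(0)$. So $\Sigma$ is a compact cross-section, and the return time is continuous and less than $\tau+\eta$.

The number of switchings before the next return is locally constant, by transversality. Thus the return map has the full shift on $A^{\Z}$ as a continuous factor, and its entropy is at least $\ln N$. By the variational principle and Abramov's formula \cite{abramov}, the entropy of the flow is at least $\ln N/(\tau+\eta)$. For $\mu=0$ let $N\to\infty$. For $\mu\ne0$ take $N=\lfloor\frac12(c/|\mu|)^{5/6}\rfloor$.

$(b)$ Take the constant sequences $n_k=n\ge c^{-2}$.

$(c)$ Take a large $n_0$, put $n_k=n_0$ for $k<0$, and put $n_{k+1}=\lfloor c\,n_k^{3/2}\rfloor$ for $k\ge0$. This sequence is nondecreasing and satisfies \eqref{adm} with $\mu=0$. The numbers $m_k=c^2n_k/4$ satisfy $m_{k+1}\ge m_k^{3/2}$ for $k\ge0$. So $n_k\ge\exp((3/2)^k)$ if $m_0\ge e$. With $T_0=0$, the interval $[0,T]$ contains $(T_k,T_{k+1})$ for $k=\lfloor T/(\tau+\eta)\rfloor-1$, and this $k$ exceeds $T/\tau'$ for large $T$.
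\end{proof}

\section{Bang-bang flow in step 4}\label{sec:four}

\subsection{A mixed cycle}

On $L_4^*$ the entries of $Q=\left(\begin{smallmatrix}h_6&h_7\\h_7&h_8\end{smallmatrix}\right)$ are Casimir functions. Where $\det Q\ne0$, put $\mathbf x=(x,y)=Q^{-1}(h_4,h_5)$. Then $\dot{\mathbf x}=u$, and
$$
E=h_3-\tfrac12\langle Q\mathbf x,\mathbf x\rangle
$$
is preserved by all controls, so it is a fourth Casimir function. A common level of the four functions is a copy of $\R^4$ with coordinates $(h_1,h_2,x,y)$. It is a single orbit, since $\omega_h$ is nondegenerate on $\spann(X_1,X_2,X_4,X_5)$. Let $\Orb_\mu$, $\mu\in\R^4$, be the orbit
$$
(h_6,h_7,h_8,E)=(3,0,3,-3)+\mu .
$$
The nontrivial involution $\iota$ preserves it and changes the signs of all four coordinates. On $\Orb_0$ the system is
\begin{equation}\label{sys4}
\dot x=u_1,\quad\dot y=u_2,\quad\dot h_1=-u_2h_3,\quad\dot h_2=u_1h_3,\qquad h_3=\tfrac32(x^2+y^2-2).
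\end{equation}

Define a curve on $[0,4]$ by $y=t-2$, $h_2=1-|h_1|$ and
\begin{align*}
&-2\le y\le-1:&&x=2+y,&&h_1=-(y+1)^3,&&h_3=3(y+1)^2,\\
&-1\le y\le1:&&x=\sqrt{2-y^2},&&h_1=0,&&h_3=0,\\
&\phantom{-{}}1\le y\le2:&&x=2-y,&&h_1=-(y-1)^3,&&h_3=3(y-1)^2 .
\end{align*}
In the plane $(x,y)$ this is a quarter of a circle with two tangent segments. It is an extremal, with $u_2=1$ and with $u_1$ equal to $1$, $-y/x\in[-1,1]$ and $-1$ on the three arcs. It goes from $(h_1,h_2,x,y)=(1,0,0,-2)$ to $(-1,0,0,2)$, and $h_3=3$ at both ends. So it extends to an extremal $h_*$ with $h_*(t+4)=\iota h_*(t)$ that satisfies (C1).

Take $\sigma=y$, so that $\ph'=h_3$. Near the singular arc $\partial h_3/\partial x>0$, so $(y,\ph,\ph')$ are coordinates on both hypersurfaces for all small $\mu$. For $\mu=0$,
$$
f_\pm=3(y\mp x)=3\Big(y\mp\sqrt{2-y^2+\tfrac23\ph'}\Big).
$$
Conditions \eqref{S} hold with $\alpha=-1$, $\beta=1$ and $a_-'(-1)=a_+'(1)=6$. This proves (C2).

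To verify \eqref{nondeg}, start from $(h_1,h_2,x,y)=(0,1,1+\zeta,1)$ and compute modulo $\zeta^2$. The exit data are $\bar p=(0,3\zeta)$. On the arc with $u=(-1,1)$ we have
$$
x=2+\zeta-y,\qquad h_3=3(y-1)^2+3\zeta(2-y).
$$
The function $h_2=1-\int_1^yh_3\,dy$ vanishes at $y=Y=2-\zeta/2$, where $x=3\zeta/2$ and $h_1=-1$. On the next arc, with $u=(-1,-1)$,
$$
x=y-2+2\zeta,\qquad h_3=3(y-1)^2-6\zeta(2-y).
$$
When $y$ returns to $1$, we have
$$
h_1=-1+\int_1^Yh_3\,dy=-1+\big(1-\tfrac32\zeta\big)-3\zeta=-\tfrac92\zeta .
$$
After applying $\iota$, this number is $p_0$. Thus $\partial p_0/\partial\bar p_1=-3/2$, and the cycle is nondegenerate. Corollary \ref{cor} with $\tau'=4.05$ gives the following statement, since $5/(6\tau')>1/5$ and $\ln(3/2)/\tau'>1/10$.

\begin{theorem}\label{th:four}
Let $s\ge4$, and let $\Orb_0\subset L_4^*\subset L_s^*$ be the coadjoint orbit
$$
h_6=h_8=3,\qquad h_7=0,\qquad h_3=\tfrac16(h_4^2+h_5^2)-3 .
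$$
There is a bounded set $Z\subset\Cyl$ with the following properties.
\begin{itemize}
\item[$(a)$] We have $\ent(Z\cap\Orb_0)=\infty$, and $\ent(Z\cap\Orb_\mu)\ge\frac15\ln\frac1{|\mu|}$ for all small $\mu\ne0$.
\item[$(b)$] The set $Z\cap\Orb_0$ contains infinitely many periodic regular extremals of period less than $9$.
\item[$(c)$] It contains a regular extremal with at least $\exp(e^{T/10})$ switchings on $[0,T]$ for all large $T$.
\end{itemize}
\end{theorem}

\begin{remark}
Here the times $T_k$ are the switchings of $u_2$, so Theorem \ref{th:itin} prescribes the number of switchings of $u_1$ between consecutive switchings of $u_2$. The orbit $\Orb_0$ annihilates $X_7$ and $X_6-X_8$. Hence infinite entropy already occurs on a one-dimensional central extension of the Cartan group.
\end{remark}

\subsection{Absence of an additional integral}

Generic orbits in $L_4^*$ have dimension 4, so Liouville integrability would require one integral besides $H$ and the Casimir functions. Since $H$ is not smooth, non-smooth integrals should be allowed too. Call a function \emph{tame} if its restriction to each bounded semi-algebraic set is definable in an o-minimal expansion of the real field \cite{dries}. This includes all semi-algebraic functions, continuous or not. It also includes functions that are real-analytic on each of the four closed sets $\{\pm h_1\ge0,\ \pm h_2\ge0\}$. By an \emph{integral} we mean a function that is constant along all bang-bang arcs with transversal switchings.

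\begin{theorem}\label{th:int}
For all small $\mu$, every tame integral on $\Orb_\mu\cap\Cyl$ is constant on some nonempty open subset of $\Orb_\mu\cap\Cyl$. Consequently, no tame integral on $L_4^*$ is independent of $H$ and the Casimir functions almost everywhere.
\end{theorem}
\begin{proof}
Apply Theorem \ref{th:itin}$(b)$ to $A=\{N,N+1\}$ with a fixed large $N$. The cross-section $\Sigma$ of the resulting regular set lies in the surface $\Pi=\Orb_\mu\cap\Cyl\cap\{h_2=0\}$. By transversality, the first return map $\Ret$ to $\Pi$ is defined, continuous and injective near $\Sigma$. In this neighbourhood, cover the two compact parts of $\Sigma$ that correspond to the two symbols by disjoint sets $D_0,D_1$, each a finite union of closed discs. Put $D=D_0\cup D_1$.

Let $F$ be a tame integral. Take an extremal whose itinerary contains every finite word in the two symbols. Let $W$ be the level set of $F$ for the value taken on this extremal, within a bounded semi-algebraic part of $\Pi$ that contains $D\cup\Ret(D)$. Then $\Ret(W\cap D)\subset W$. If $W$ has interior points in $\Pi$, then it has interior points with $h_3\ne0$. The short arcs through them fill an open set on which $F$ is constant.

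Suppose that $W$ has no interior points. Then $\dim W\le1$. By the triangulation theorem \cite{dries}, there is a finite set $V\subset W$ such that $W\setminus V$ has finitely many components, each an open arc lying in $D_0$, in $D_1$, or outside $D$. Let $V_m$ be the set of $w\in W$ such that, for some $0\le j<m$,
$$
w,\ \Ret w,\ \dots,\ \Ret^{j-1}w\in D\qquad\text{and}\qquad\Ret^jw\in V .
$$
Since $\Ret$ is injective, $\card V_m\le m\card V$. So $W\setminus V_m$ has $O(m)$ components.

Let $I$ be one of them, and let $j<m$. If $I,\dots,\Ret^{j-1}I$ lie in $D$, then $\Ret^jI$ is a connected subset of $W\setminus V$. Hence it lies in $D_0$, in $D_1$, or outside $D$. By induction, the points of $I$ produce at most one word of length $m$. Altogether the points of $W$ produce $O(m)$ such words, whereas the chosen extremal produces $2^m$. This contradiction proves the first claim.

The orbits $\Orb_\mu$ fill an open subset of $L_4^*$, and positive multiples of extremals are extremals. So the second claim follows from the first by Fubini's theorem.
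\end{proof}

\section{Optimal bang-bang trajectories in step 5}\label{sec:five}

We now construct a mixed cycle with $h_2>0$ everywhere. As in Fuller's problem, which underlies the examples of \cite{LZ}, the control drives a double integrator; the singular arc, however, is of first order.

Consider the graded Lie algebra with basis $X_1,\dots,X_5,X_8,X_9$ of degrees $1,1,2,3,3,4,5$ and nonzero brackets
$$
[X_1,X_2]=X_3,\quad[X_1,X_3]=X_4,\quad[X_2,X_3]=X_5,\quad[X_2,X_5]=X_8,\quad[X_1,X_8]=[X_3,X_5]=X_9 .
$$
By the grading, the Jacobi identity needs to be checked only for the triples $(X_1,X_2,X_j)$ with $j=3,4,5$, where it is immediate. This algebra is a quotient of $L_5$. On the subset $h_4=h_9=1$ of its dual, put $z=h_5$ and $x=h_8$. Then
$$
\dot h_1=-u_2h_3,\quad\dot h_2=u_1h_3,\quad\dot h_3=u_1+u_2z,\quad\dot z=u_2x,\quad\dot x=u_1 .
$$
The function $h_2-h_3x+(x^2+z^2)/2$ is preserved by all controls. Let $\Orb$ be its level $13/8$. This is a copy of $\R^4$, and it is a single orbit because $\omega_h$ is nondegenerate on $\spann(X_1,X_3,X_5,X_8)$. On $\Orb\cap\Cyl\cap\{h_2>0\}$, with $\ph=-h_1$, we get
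\begin{equation}\label{sys5}
\dot\ph=h_3,\quad\dot h_3=u_1+z,\quad\dot z=x,\quad\dot x=u_1,\qquad x^2-2h_3x=\tfrac54-z^2+2|\ph|,
\end{equation}
where $u_1=-\sgn\ph$ for $\ph\ne0$.

Consider the following three arcs, with time measured from the beginning of each:
\begin{align*}
&u_1=1,&&0\le t\le2,&&\ph=-t(2-t)^3/24,&&z=(t^2-3t)/2;\\
&u_1=-z,&&0\le t\le2\arctan2,&&\ph=0,&&z=\tfrac12\sin t-\cos t;\\
&u_1=-1,&&0\le t\le2,&&\ph=t^3(2-t)/24,&&z=1+(t-t^2)/2 .
\end{align*}
They solve \eqref{sys5} and join successively the points
$$
(\ph,h_3,z,x)=\big(0,-\tfrac13,0,-\tfrac32\big),\quad\big(0,0,-1,\tfrac12\big),\quad\big(0,0,1,\tfrac12\big),\quad\big(0,-\tfrac13,0,-\tfrac32\big).
$$
On the middle arc $|z|\le1$ and $x\ge1/2$. On the whole curve $|\ph|\le9/128$, so $h_2=1-|\ph|>0$. We have obtained a periodic extremal that satisfies (C1), with $\iota=\Id$ and $\tau=4+2\arctan2<6.3$.

Take $\sigma=z$, so that $\ph'=h_3/x$. Near the singular arc, $x>0$ is determined by
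$$
x^2(1-2\ph')=\tfrac54-z^2\pm2\ph .
$$
Since $\dot h_3=x^2\ph''+u_1\ph'$, we find
$$
f_\pm=\frac{\big(z\mp(1-\ph')\big)(1-2\ph')}{\frac54-z^2\pm2\ph},\qquad a_\pm=\frac{z\mp1}{\frac54-z^2}.
$$
So \eqref{S} holds with $\alpha=-1$ and $\beta=1$, and (C2) is proved.

To verify \eqref{nondeg}, take $\bar p=(0,2\zeta)$ and compute modulo $\zeta^2$. The initial point is $(\ph,h_3,z,x)=(0,\zeta,1,\frac12+\zeta)$. With $u_1=-1$,
$$
\ph=\zeta t+\big(\tfrac12+\zeta\big)\frac{t^3}6-\frac{t^4}{24}.
$$
This vanishes at $t=2+10\zeta$, where $(h_3,z,x)=(-\frac13-7\zeta,\,-13\zeta,\,-\frac32-9\zeta)$. On the next arc, with $u_1=1$,
$$
\ph=-\frac{t(2-t)^3}{24}-\zeta\Big(7t+\frac{13}2t^2+\frac32t^3\Big).
$$
The section $z=-1$ near the beginning of the singular arc is reached at $t=2+O(\zeta)$, so $p_0=-52\zeta$. Thus $\partial p_0/\partial\bar p_1=-26$, and the cycle is nondegenerate.

Apply Corollary \ref{cor} with $\tau'=6.4$ to a bounded neighbourhood of the cycle on which $h_2>0$. All extremals in it have $u_2\equiv1$, so their trajectories are optimal on every interval. Since $\ln(3/2)/\tau'>1/16$, we arrive at the following result.

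\begin{theorem}\label{th:five}
For $s\ge5$ there is a bounded subset $Z$ of a single coadjoint orbit in $L_s^*$ such that
$$
\ent(Z\cap\Cyl_{\min})=\infty .
$$
The set $Z\cap\Cyl_{\min}$ contains infinitely many periodic regular extremals of period less than $13$. It also contains a regular extremal with at least $\exp(e^{T/16})$ switchings on $[0,T]$ for all large $T$.
\end{theorem}

By Theorem \ref{th:zero}, the steps 4 and 5 in Theorems \ref{th:four} and \ref{th:five} are the least in which the respective entropies are nonzero.

\begin{remark}
Theorem \ref{th:five} holds for every polygonal norm. Choose the generators so that $\{u_2=1,\ |u_1|\le1\}$ is a side of the unit polygon. Then the Hamiltonian equals $|h_1|+h_2$ wherever $h_2$ exceeds a fixed multiple of $|h_1|$. Add a large constant to $h_2$ along the extremals above, and normalize to $H=1$. The results are extremals of the new problem with the same controls. They are optimal because $u_2\le1$ on the polygon.
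\end{remark}

\section{Conclusion}\label{sec:concl}

Among the free nilpotent groups of rank 2 with the $\ell_\infty$ norm, the Cartan group is the last one whose bang-bang flow has zero entropy in the sense of Sec.~\ref{sec:problem}. For extremals that are optimal for all time, the threshold comes one step later. Our arguments leave the following questions open:
\begin{itemize}
\item whether, in step 4, every polygonal norm admits infinite entropy on a bounded part of one orbit;
\item whether the orbits with this property are dense in some open subset of $L_4^*$;
\item whether the chaotic extremals fill a set of positive measure;
\item what the cut time is along the extremals of Sec.~\ref{sec:four}; it is finite by the proof of Theorem \ref{th:zero}.
\end{itemize}

\end{document}
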